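# On the reformulation of sparse PNS-problems as set covering problems with nearly one variable per operating unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fülöp, Imreh and Friedler reformulated process network synthesis (PNS) problems with nonnegative weights, or without circuits, as set covering problems with $2l$ variables, where $l$ is the number of operating units. We consider arbitrary weights and arbitrary process graphs. For every fixed $\varepsilon>0$, we show that a PNS-problem whose process graph has a sufficiently large number $N$ of arcs can be reformulated in polynomial time as a set covering problem with at most $l+\varepsilon N$ variables. If $N/l$ is bounded, then $(1+\varepsilon)l$ variables suffice. The leading constant 1 is best possible when the covering matrix and the interpretation of the covers do not depend on the weights. For the two classes studied earlier, $l+o(l)$ variables suffice without any restriction on $N$.

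## 1 Introduction

The combinatorial model of process network synthesis (PNS) is described in [7]. Blázsik and Imreh [4] identified the set covering problem as a special case. In the opposite direction, Fülöp, Imreh and Friedler [8] transformed PNS-problems with $l$ operating units into set covering problems with $2l$ variables, provided that the weights are nonnegative or the process graph has no circuit. The same authors later proved the equivalence of the two problems in general [11].

The difficulty of the general case is that every chosen unit must have a path to a product. The usual expression of such a condition in conjunctive normal form (CNF) assigns binary ranks to the vertices [12, 13], which takes on the order of $l\log l$ new variables. Further encodings are discussed in [19]. Ostrovsky, Perry and Rosenbaum [18] showed that ranks certifying acyclicity can be spread along paths, so that each vertex carries fewer bits. Still, merely naming the next vertex of each path takes at least one bit wherever there is a choice.

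In this paper, it is shown that $\varepsilon N$ new variables and polynomially many clauses suffice, where $\varepsilon>0$ is any fixed number and $N$, the number of arcs, is sufficiently large. We also avoid the doubling of the variables in the passage from a CNF to a set covering problem. This gives a reformulation with $l+\varepsilon N$ variables for arbitrary weights. When the units have boundedly many inputs and outputs on average, the general problem therefore needs about half as many variables as were used in [8] for the special classes. The price is a larger number of constraints, bounded by a polynomial whose degree depends on $\varepsilon$. The result is asymptotic, and for dense process graphs binary ranks may use fewer variables.

In Section 3, shortest paths to the products are described by $o(N)$ bits. In Section 4, such a description is verified by a CNF. The main point there is that a single equation forces a system of triangle inequalities to hold with equality. The set covering problems are constructed in Section 5.

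## 2 Notions and notations

Let $(P,R,O)$ be a structural model of PNS. Here $P\ne\emptyset$ and $R$ are disjoint finite sets of *products* and *raw materials*, and $O=\{(\alpha_i,\beta_i):1\le i\le l\}$ is the set of *operating units*. The input-set $\alpha_i$ and the output-set $\beta_i$ are nonempty finite sets of materials. The *process graph* has an arc from every material of $\alpha_i$ to the $i$-th unit, and from this unit to every material of $\beta_i$. It has
$$N=\sum_{i=1}^l(|\alpha_i|+|\beta_i|)\ge 2l$$
arcs.

A vector $u\in\{0,1\}^l$ *selects* the units with $u_i=1$. Let $o$ be the set of these units, and $m$ the set of their inputs and outputs. We call $u$ a *solution-structure* if the subgraph $(m,o)$ has the following properties:

(S1) $P\subseteq m$;

(S2) a material of $m$ is raw if and only if no arc of $(m,o)$ enters it;

(S3) every unit of $o$ has a path in $(m,o)$ to an element of $P$.

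The fourth axiom in [8], which excludes isolated materials, holds by the choice of $m$. As in [8], we assume that a solution-structure exists. For real weights $w_1,\dots,w_l$, the PNS-problem is
$$\min\Big\{\sum_{i=1}^l w_iu_i: u\text{ is a solution-structure}\Big\}.\tag{1}$$

Let $\Phi_0$ be the CNF used in [8]. Its clauses are

(A1) $\bigvee_{h:X\in\beta_h}u_h$, for $X\in P$;

(A2) $\neg u_i$, if $R\cap\beta_i\ne\emptyset$;

(A3) $\neg u_i\vee\bigvee_{h:X\in\beta_h}u_h$, for every $i$ and $X\in\alpha_i\setminus R$;

(A4) $\neg u_i\vee\bigvee_{h:\beta_i\cap\alpha_h\ne\emptyset}u_h$, if $P\cap\beta_i=\emptyset$.

There are $\mathcal O(N)$ clauses, each with at most one negated variable. We use three facts from [8, Propositions 1–3 and 6].

(F1) A vector is a solution-structure if and only if it satisfies $\Phi_0$ and (S3).

(F2) If the process graph has no circuit, then $\Phi_0$ implies (S3).

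(F3) Let the weights be nonnegative, and let $u$ have minimum weight subject to $\Phi_0$. Deleting the selected units that have no path to $P$ in $(m,o)$ gives an optimal solution of (1).

We shall work in a graph of bounded degree. Add to the process graph a root $r$, with an arc from every product to $r$. Replace the arcs entering each vertex by a binary tree directed towards that vertex, and the arcs leaving it by a binary tree directed away from it. After adding isolated vertices, we obtain a digraph $\Gamma$ with in- and out-degrees at most 2, whose number $n$ of vertices is a square satisfying $N\le n=\mathcal O(N)$.

Given $u$, all vertices of $\Gamma$ except the unselected units are called *open*. A directed walk is open if all its vertices are open. Let $W$ be the set of vertices having an open walk to $r$, and let $t(v)$ be the minimum length of such a walk from $v\in W$. Then (S3) holds if and only if all selected units belong to $W$. For each $v\in W\setminus\{r\}$, fix an out-neighbour $p(v)\in W$ with $t(p(v))=t(v)-1$. This makes $W$ a tree with root $r$ and parent map $p$.

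Logarithms are to base 2. In Sections 3 and 4, $n$ is assumed to be sufficiently large, and
$$\lambda=\lceil\log n\rceil,\qquad \Lambda=\lceil\log\lambda\rceil,\qquad k=\lceil\sqrt\Lambda\,\rceil.$$
Observe that $2^{\mathcal O(k)}\Lambda^{\mathcal O(1)}=\lambda^{o(1)}$.

Our decoding procedures and tests know $\Gamma$, are deterministic, and run in polynomial time. They read bits of $u$ and of an auxiliary string one at a time. A procedure is *local* if it reads $\lambda^{o(1)}$ bits.

## 3 Short description of the paths to the products

We first thin out a tree by keeping only every $j$-th level, a device also used in [2]. For a tree with vertex set $V$, root $r$ and parent map $p$, let $V[j]$ consist of $r$ and those vertices of the form $p^j(x)$ whose depth is divisible by $j$.

**Proposition 1.** *We have $|V[j]|\le1+|V|/j$, and $p^j$ maps $V[j]\setminus\{r\}$ into $V[j]$. For every $v\ne r$, there is an $i$ with $1\le i<2j$ and $p^i(v)\in V[j]$.*

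*Proof.* If the depth of $v=p^j(x)$ is divisible by $j$, then $v$ is the nearest proper ancestor with such a depth of each of $x,p(x),\dots,p^{j-1}(x)$. These $j$-element sets are therefore disjoint for different $v$, which gives the bound. The second assertion follows from the definition. For the third, let $v$ have depth $e$. Take $i=e$ if $e<j$, and $i=j+(e\bmod j)$ otherwise. $\square$

We have to store data for a small set of vertices which is not known in advance. For this, we use the following theorem on expanders ([9]; see [10, Section 8]). There is a constant $\gamma>0$ such that, for every square $n$, one can construct in polynomial time a graph on $n$ vertices, with degrees at most 8, in which every set $U$ of at most $n/2$ vertices has at least $\gamma|U|$ neighbours outside $U$. Expanders serve a similar purpose in the CNF encodings of [15].

**Proposition 2.** *For $1\le s\le n/2$, one can construct in polynomial time a bipartite graph between the vertices of $\Gamma$ and $\mathcal O(s)$ slots, with all degrees at most $(n/s)^{\mathcal O(1)}$, in which every set of at most $s$ vertices can be matched to distinct slots.*

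*Proof.* Place the expander on the vertex set of $\Gamma$, and put $g=\lfloor n/(2s)\rfloor$. Divide the vertices into $\lceil n/g\rceil$ groups of size at most $g$. These groups are the slots. Join each vertex to the slots meeting its ball of radius $\lceil\log_{1+\gamma}g\rceil$ in the expander. The degree bound follows.

If $|U|\le s$, then $g|U|\le n/2$, so the balls around the elements of $U$ together contain at least $g|U|$ vertices. They meet at least $|U|$ slots, and Hall's theorem applies. $\square$

Thus, words of $\eta$ bits belonging to at most $s$ vertices can be stored in a *table of capacity $s$*, consisting of
$$\mathcal O\big(s(\eta+\log(n/s))\big)\tag{2}$$
bits. Each slot holds a word and an *owner field*, which names one of the vertices joined to the slot or declares the slot empty.

Given a vertex, its slot is specified by an *address* of $\mathcal O(\log(n/s))$ bits. If $n/s\le\Lambda^{\mathcal O(1)}$, no address is needed. We scan the slots joined to the vertex and take the first one naming it, if there is one. This reads $\Lambda^{\mathcal O(1)}$ bits. Tables are accessed by scanning unless addresses are mentioned.

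The next statement allows us to compare nearby vertices in an arbitrary linear order by means of very short keys. Its proof uses ball growing [1] and binary search on hashed prefixes [17]. *Distance* in $\Gamma$ is measured with the directions of the arcs ignored.

**Proposition 3.** *Let $Y$ be a set of vertices of $\Gamma$, and let $\tau:Y\to\{0,1\}^\lambda$ be injective. One can discard at most $2|Y|/\Lambda$ vertices of $Y$, give each remaining vertex a key of $\mathcal O(\Lambda^3)$ bits, and fill a table of $o(n)$ bits, so that the following holds. Given two remaining vertices at distance at most $4k$, together with their keys, a fixed procedure determines the lexicographic order of their $\tau$-values by reading $\mathcal O(\Lambda^2)$ bits of the table.*

*Proof.* Let $F$ be the undirected graph on $Y$ joining the vertices at distance at most $4k$ in $\Gamma$. Its degrees are at most $4^{4k+1}\le\lambda$. Let $B(v)$ be the ball of radius $8\Lambda^2$ around $v$ in $F$. Define $\sigma(v)$ as the shortest prefix of $\tau(v)$ which is a prefix of $\tau(x)$ for at most $\lambda^4$ vertices $x\in B(v)$. It exists because $\tau$ is injective.

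If $\sigma(v)$ is nonempty, then more than $\lambda^4$ vertices of $B(v)$ share the prefix obtained by deleting its last bit. A sample of $\lceil n/\lambda^3\rceil$ independent uniform elements of $Y$ misses these vertices with probability at most $e^{-\lambda}<1/n$. Hence some sample contains such a vertex $a(v)$ for every $v$ with $\sigma(v)$ nonempty. We call $a(v)$ the *anchor* of $v$.

Colour all binary words of length at most $\lambda$ independently and uniformly with $\lambda^4$ colours. Call an edge $vv'$ of $F$ *faulty* if both ends have anchors, and $\tau(a(v))$ and $\tau(a(v'))$ have different prefixes of the same length and colour. Each edge is faulty with probability at most $\lambda^{-3}$. Fix a colouring with at most $|Y|/\lambda^2$ faulty edges, and discard one end of each.

In a table of capacity $\lceil n/\lambda^3\rceil$, store for every anchor its $\tau$-value and the colours of all its prefixes. These words have $\mathcal O(\lambda\Lambda)$ bits, so the table has $o(n)$ bits.

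Call an edge $vv'$ of $F$ *close* if one of $\sigma(v),\sigma(v')$ is a prefix of the other. Suppose that a set $U$ is connected by close edges within $U$, and has diameter at most $8\Lambda^2$ in $F$. Choose $z\in U$ with $\sigma(z)$ shortest. Induction along close edges shows that $\sigma(z)$ is a prefix of $\sigma(x)$ for every $x\in U$. Since $U\subseteq B(z)$, it follows that
$$|U|\le\lambda^4.\tag{3}$$

In the graph of close edges on the remaining vertices, grow a ball around any vertex until the next layer has at most $1/\Lambda$ times as many vertices as the ball. This happens at a radius below $4\Lambda^2$. Otherwise, the ball of that radius would have more than $(1+1/\Lambda)^{4\Lambda^2}\ge\lambda^4$ vertices, contrary to (3). Declare the ball a *piece*, discard the next layer, remove both from the graph, and repeat. At most $|Y|/\Lambda$ further vertices are discarded. Every piece has at most $\lambda^4$ vertices, and no close edge joins different pieces.

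The key of $v$ contains the rank of $\tau(v)$ within its piece and the length of $\sigma(v)$. If $\sigma(v)$ is nonempty, the key also contains its last bit, an undirected walk in $\Gamma$ from $v$ to $a(v)$, and the address of the word of $a(v)$. The walk has at most $32k\Lambda^2$ steps, each described by two bits. The key therefore has $\mathcal O(\Lambda^3)$ bits, and gives access to any single bit of $\sigma(v)$.

It remains to compare the ends of an edge $vv'$ between remaining vertices. If $\sigma(v)$ or $\sigma(v')$ is empty, the edge is close, and we compare the ranks. Otherwise, binary search on the colours finds the length $e_0$ of the longest common prefix of $\tau(a(v))$ and $\tau(a(v'))$. This reads $\mathcal O(\Lambda^2)$ bits, and is correct because the edge is not faulty. Put
$$e=\min\{e_0,\ |\sigma(v)|-1,\ |\sigma(v')|-1\}.$$
The words $\sigma(v)$ and $\sigma(v')$ agree in their first $e$ positions. If they differ in position $e+1$, this decides the order. If they agree there, then one of them ends there, by the definition of $e_0$. In that case the edge is close, and the ranks decide. $\square$

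We can now describe steps of length $k$ along shortest paths with $o(k)$ bits per step. The greedy selection in the proof follows the fingerprint idea of Kleitman and Winston [14]. A related reduction of the number of possible parents in a digraph appears in [16, Section 10]. Here, Proposition 3 makes the parents computable locally.

**Proposition 4.** *There is a decoding rule which assigns to every $u$ and every string $\xi_0$ of a fixed length $o(n)$ a set $Y\ni r$ of open vertices and a partial map $\pi:Y\setminus\{r\}\to Y$, with the following properties.*

*(a) Membership in $Y$ and the value of $\pi$ at a given vertex can be computed locally.*

*(b) Whenever $\pi(v)$ is defined, there is an open walk of length at most $k$ from $v$ to $\pi(v)$.*

*(c) For every $u$, there is a $\xi_0$ for which $Y=W[k]$, and $\pi(v)$ is defined and satisfies $t(\pi(v))=t(v)-k$ for all $v\in Y\setminus\{r\}$.*

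*Proof.* For a set $Y$ of open vertices, let $H$ be the digraph on $Y$ in which $(v,x)$ is an arc if $v\ne x$ and there is an open walk of length at most $k$ from $v$ to $x$. Neighbours in this proof are taken in $H$.

We first construct the string required in (c). Let $Y=W[k]$, so that $|Y|\le2n/k$. Choose an injective numbering $\nu$ of $Y$ in nondecreasing order of $t$. For $v\ne r$, let $\pi(v)$ be the out-neighbour of $v$ with the least number. By Proposition 1, $p^k(v)$ is an out-neighbour, and no out-neighbour has a smaller $t$-value. Hence $t(\pi(v))=t(v)-k$.

Order $Y$ so that $\nu(\pi(v))$ is nonincreasing, with $r$ last. Let $\tau(v)$ be the position of $v$, counted from zero and written with $\lambda$ bits, and apply Proposition 3.

Go through the undiscarded vertices other than $r$ in this order, declaring some of them *guides*. A guide $q$ *crosses* all its out-neighbours except $\pi(q)$. The current vertex $v$ becomes a guide if at least $\Lambda^3$ of its out-neighbours other than $\pi(v)$ are not crossed by earlier guides. Every guide crosses at least $\Lambda^3$ new vertices, so there are at most $|Y|/\Lambda^3$ guides.

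No guide $q$ earlier than $v$ crosses $\pi(v)$. Indeed, if $\pi(v)$ is an out-neighbour of $q$, then $\nu(\pi(q))\le\nu(\pi(v))$. The order gives the opposite inequality, so $\pi(q)=\pi(v)$.

For an undiscarded vertex $v\ne r$ which is not a guide, list its out-neighbours as follows. Those crossed by no guide come first. The others follow in decreasing order of the $\tau$-value of the earliest guide crossing them. Ties are broken by a fixed order of the vertices of $\Gamma$. The out-neighbours not crossed by a guide earlier than $v$ form an initial segment of this list. The segment contains $\pi(v)$ and has at most $\Lambda^3$ elements.

The string $\xi_0$ consists of the table of Proposition 3 and the following three tables.

1. A table of capacity $2n/k$ has a word for each vertex of $Y$. For the vertices with a list, this word gives the position of $\pi(v)$ in $\mathcal O(\log\Lambda)$ bits.
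2. A table of capacity $6n/(k\Lambda)$ gives a walk from $v$ to $\pi(v)$, in $\mathcal O(k)$ bits, for every guide and every discarded vertex $v\ne r$.
3. A table of capacity $2n/(k\Lambda^3)$ gives the keys of the guides.

By (2), these three tables have $\mathcal O(n\log\Lambda/k)=o(n)$ bits in total.

The decoding rule is as follows. The set $Y$ consists of $r$ and the open vertices found in the first table. If $v$ is found in the second table, then $\pi(v)$ is read from there. Otherwise, we find the out-neighbours of $v$ and the guides crossing them, form the list above by comparing keys, and take the entry at the stored position. All these guides are within distance $2k$ of $v$, so Proposition 3 applies to any two of them. For the string just constructed, the rule therefore recovers $Y$ and $\pi$. This proves (c).

For an arbitrary string, we use the same rule, but leave $\pi(v)$ undefined if the data are malformed, the comparisons are inconsistent, or the result is not an out-neighbour of $v$. This ensures (b). The rule makes $2^{\mathcal O(k)}$ inspections of $u$, table accesses and comparisons, each reading $\Lambda^{\mathcal O(1)}$ bits. This proves (a). $\square$

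## 4 CNF with few auxiliary variables

For an arbitrary string, the map $\pi$ may have cycles, and these must be excluded. We can afford to store values of $t$ only about once in every $\lambda/\varepsilon$ steps. Decoding such a long stretch of a path could read too many bits for a CNF of polynomial size. Instead, we impose the triangle inequality on *all* open walks of this length, which requires no evaluation of $\pi$. One equation will then force equality along the decoded paths.

**Proposition 5.** *Let $0<\varepsilon\le1$ be fixed, and let $N$ be sufficiently large. In time $N^{\mathcal O(1/\varepsilon)}$, one can construct a CNF $\Psi(u,\xi)$ with at most $\varepsilon N$ auxiliary variables $\xi$, whose clauses have $\mathcal O(\varepsilon^{-1}\log N)$ literals, such that $u$ satisfies (S3) if and only if $\Psi(u,\xi)$ holds for some $\xi$.*

*Proof.* Let $\delta$ be $\varepsilon$ times a sufficiently small absolute constant, and put $K=\lceil\lambda/(\delta k)\rceil$.

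*The auxiliary variables.* We first describe their intended values. Take $\xi_0$ from Proposition 4(c). Then $\pi$ is the parent map of a tree on $Y$ with root $r$. The sets $Y[K]$ and $Y[\Lambda]$ refer to this tree.

*Mark* all vertices on the paths of the tree from $Y[K]$ to $r$. Let $d(v)$ be the number of marked vertices $x$ with $\pi(x)=v$. The set $Q$ of *landmarks* consists of $Y[K]$ and the vertices with $d(v)\ge2$. The leaves of the marked subtree belong to $Y[K]$, so
$$|Q|\le2|Y[K]|\le6\delta n/\lambda.$$
The elements of $Q\cup Y[\Lambda]$ are called *checkpoints*. There are at most $3n/(k\Lambda)$ of them. For a checkpoint $v\ne r$, let $c(v)$ be the least $i\ge1$ with $\pi^i(v)\in Q$, and put $c(r)=0$. Proposition 1 gives $c(v)<2K$.

The string $\xi$ consists of $\xi_0$ and three more tables.

1. A table of capacity $2n/k$ lists the marked vertices.
2. A table of capacity $3n/(k\Lambda)$ gives each checkpoint $v$ the number $c(v)$ and a bit telling whether it is a landmark. For a landmark, it also gives an address in the next table. These words have $\mathcal O(\Lambda)$ bits.
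3. A table of capacity $6\delta n/\lambda$ holds the number $D(q)=t(q)$, in $\lambda$ bits, for every landmark $q$. Each slot of this table, occupied or not, also has a *register* for a signed integer of $\mathcal O(\lambda)$ bits.

By (2), the length of $\xi$ is $\mathcal O(\delta n)+o(n)$. This is at most $\varepsilon N$ by the choice of $\delta$.

*The tests.* For arbitrary $u$ and $\xi$, let $Y$ and $\pi$ be given by Proposition 4. The marked vertices and the checkpoints are the vertices of $Y$ found in the corresponding tables, and $Q$ is the set of checkpoints whose landmark bit is set. The nonnegative integers $c(v)$ and $D(q)$ are read from the tables, and $d(v)$ is defined as above. We require the following, rejecting malformed entries.

(T1) Every selected unit has an open walk of length less than $2k$ to $Y$. Moreover, $r\in Q$ and $c(r)=D(r)=0$.

(T2) For every $v\in Y\setminus\{r\}$, there is an $i$ with $1\le i<2\Lambda$ such that $\pi^i(v)$ is defined and is a checkpoint. If $v$ is itself a checkpoint, then $c(v)<2K$ and, for the least such $i$,
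$$c(v)=\begin{cases}i&\text{if }\pi^i(v)\in Q,\\ i+c(\pi^i(v))&\text{otherwise.}\end{cases}$$

(T3) Every landmark is marked. If $v\ne r$ is marked, so is $\pi(v)$. For every $v\in Y\setminus Q$, we have $d(v)\le1$.

(T4) If an open walk of length $j\le2kK$ leads from a landmark $q$ to a landmark $q'$, then $D(q)\le D(q')+j$.

(T5) The slot addressed by each landmark names that landmark as its owner, and
$$\sum_{q\in Q}\big((d(q)-1)D(q)+kc(q)\big)=0.\tag{4}$$

Conditions (T1)–(T3) and the first part of (T5) are tested separately at each vertex. These tests are local by Proposition 4(a). In particular, computing $d(v)$ takes fewer than $2^{k+1}$ evaluations of $\pi$.

For (T4), there is one test for each directed walk of $\Gamma$ of length at most $2kK$. It reads the variables of the units on the walk and the data of its two ends. There are $n^{\mathcal O(1/\delta)}$ such tests, and each reads $\mathcal O(\lambda/\delta)$ bits.

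Equation (4) is tested slot by slot in the last table. If the owner of a slot is a landmark addressing that slot, then the slot contributes the corresponding term of (4). Otherwise, it contributes zero. Each register must equal the preceding register, taken as zero for the first slot, plus this contribution. The last register must be zero. By the first part of (T5), every landmark is counted exactly once. Each of these tests reads $\mathcal O(\lambda)$ bits. For the intended values, the partial sums are $\mathcal O(n^3)$ in absolute value, so they fit into the registers.

For every rejecting run of every test, form the clause which excludes the values read in that run. Let $\Psi$ be the conjunction of these clauses. It holds exactly when all tests accept. Enumerating the runs gives the stated bounds on the time and the clause lengths.

*Necessity.* Suppose that $u$ satisfies (S3), and take the intended values. Conditions (T1)–(T3) follow from Proposition 1 and the definitions. Condition (T4) is the triangle inequality for $t$.

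For $q\in Q\setminus\{r\}$, write $q^+=\pi^{c(q)}(q)$ for the next landmark after $q$. The marked subtree is the union of the paths from $q$ to $q^+$. These paths are arc-disjoint, and exactly $d(q')$ of them end at a landmark $q'$. Therefore, the left-hand side of (4) equals
$$\sum_{q\in Q\setminus\{r\}}\big(D(q^+)+kc(q)-D(q)\big).\tag{5}$$
Every term of (5) is zero by Proposition 4(c). Thus (T5) holds as well.

*Sufficiency.* Suppose that $u$ and $\xi$ pass all tests. By (T2), $\pi$ is defined on $Y\setminus\{r\}$, and iterating it from any of these vertices leads to a checkpoint. The value of $c$ strictly decreases from checkpoint to checkpoint until a landmark is reached. Hence every vertex of $Y$ leads to a landmark. Moreover, for $q\in Q\setminus\{r\}$, the first landmark after $q$ is $q^+=\pi^{c(q)}(q)$.

By Proposition 4(b), there is an open walk from $q$ to $q^+$ of length at most $kc(q)<2kK$. By (T4), every term of (5) is therefore nonnegative.

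Consider the sequences
$$q,\ \pi(q),\ \dots,\ \pi^{c(q)-1}(q)\qquad(q\in Q\setminus\{r\}).$$
All their members are marked, and only the first member of each is a landmark. By (T3), a vertex outside $Q$ has at most one marked predecessor. Each sequence can thus be reconstructed backwards from its last member. Consequently, for any landmark $q'$, at most $d(q')$ landmarks $q$ satisfy $q^+=q'$.

Since $D\ge0$ and $c(r)=D(r)=0$, the sum (5) is at most the left-hand side of (4), which is zero. All terms of (5) must then vanish, so
$$D(q^+)=D(q)-kc(q)<D(q)\qquad(q\in Q\setminus\{r\}).$$
The passage from $q$ to $q^+$ therefore cannot cycle, and it ends at $r$. Hence $Y\subseteq W$. By (T1), all selected units belong to $W$, which is (S3). $\square$

The number of auxiliary variables cannot be reduced by more than a logarithmic factor.

**Proposition 6.** *There are structural models with $N=2l$ and $l$ arbitrarily large for which every CNF with polynomially many clauses, expressing (S3) in the sense of Proposition 5, has $\Omega(N/\log N)$ auxiliary variables.*

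*Proof.* For $g\ge3$, take the materials $X_{j,e}$, where $j\in\mathbb Z_g$ and $e\in\{0,1\}$, and all $4g$ units $(\{X_{j-1,e}\},\{X_{j,e'}\})$. Let $P=\{X_{0,0}\}$ and $R=\emptyset$. Given $x\in\{0,1\}^g$, select the units with $e'=e\oplus x_j$. The resulting subgraph is one circuit if $\sum x_j$ is odd, and two disjoint circuits otherwise. Thus (S3) holds exactly in the odd case.

Each $u_i$ is here some $x_j$ or its negation. Substitution therefore turns a CNF for (S3) with $s$ auxiliary variables into one for the parity of $g$ bits, without adding clauses. By [6, Theorem 1], the latter has $\Omega\big((s+1)2^{g/(s+1)}/g\big)$ clauses. The statement follows. $\square$

## 5 Reformulation of PNS-problems with weights as set covering problems

In [8], every logical variable is accompanied by its complement. We let a whole block of variables share a binary count of their zeros, as in the code of Berger [3]. Blocks of size one give the variables used in [8]. A different block encoding is used in [5] to reduce satisfiability to hitting set with few additional elements.

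**Proposition 7.** *Let $\Phi(u,\xi)$ be a satisfiable CNF with $s$ auxiliary variables and $\kappa$ clauses, each containing at most $h$ negated variables $u_i$. For every integer $b\ge1$, one can construct a positive integer vector $a$ and a 0-1 matrix $A$ with at most*
$$l+\lceil l/b\rceil\lceil\log(b+1)\rceil+2s\ \text{ columns}\qquad\text{and}\qquad \kappa2^{bh}+4^bl+s\ \text{ rows}$$
*such that the following holds. For any real weights and any $L>\sum_i|w_i|$, the set covering problem*
$$\min\Big\{L\sum_j a_jz_j+\sum_{i=1}^l w_iz_i:\ Az\ge\mathbf 1,\ z\text{ is a 0-1 vector}\Big\}\tag{6}$$
*has positive costs. The vectors $(z_1,\dots,z_l)$ obtained from its optimal solutions are exactly the minimum-weight vectors $u$ for which $\Phi(u,\xi)$ holds with some $\xi$.*

*Proof.* Divide $u_1,\dots,u_l$ into $\lceil l/b\rceil$ blocks of size at most $b$, and make each auxiliary variable a block of its own. Every variable receives a column with $a$-value 1, the first $l$ columns belonging to $u$. A block of $g$ variables receives $\lceil\log(g+1)\rceil$ further columns, with $a$-values $1,2,4,\dots$.

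Call a set of columns of this block *exact* if its total $a$-value is $g$. Every assignment to the variables of the block extends to exactly one exact set, in which the further columns give the number of zeros in binary. No exact set properly contains another.

We identify a row with the set of columns in which it has a 1. There are two kinds of rows.

First, for every block of $g$ variables and every set of its columns with total $a$-value less than $g$, take the complement of this set within the block as a row. A set of columns meets all these rows if and only if its $a$-value in each block is at least the number of variables of that block. There are at most $4^bl+s$ such rows.

Second, let $C$ be a clause, and consider the blocks containing its negated variables. Take one row for every assignment to these blocks which sets all the negated variables of $C$ to 1. The row consists of the columns of the unnegated variables of $C$, together with the columns of these blocks outside the exact sets of the assignment. The values in the auxiliary blocks are forced, so $C$ gives at most $2^{bh}$ rows.

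Let $z$ be exact in every block. If its assignment falsifies $C$, then $z$ misses the row belonging to its own values. If an unnegated variable of $C$ equals 1, then $z$ meets all rows of $C$. If a negated variable equals 0, then in the block of this variable $z$ differs from each exact set used for $C$. It contains a column outside each of them, and again meets all rows of $C$.

Consequently, every cover has $a$-value at least $l+s$, and equality holds precisely for the exact extensions of the satisfying assignments of $\Phi$. Every other cover has $a$-value at least $l+s+1$. The second sum in (6) varies by at most $\sum_i|w_i|<L$, so no such cover is optimal. Among the covers of $a$-value $l+s$, the objective is $L(l+s)+\sum_iw_iu_i$. Finally, the costs are positive because $L>|w_i|$ for all $i$. $\square$

**Theorem 1.** *Let $0<\varepsilon\le1$ be fixed. For every structural model with $l$ operating units and a sufficiently large number $N$ of arcs, one can construct in polynomial time a matrix $A$ with at most*
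$$l+\varepsilon N$$
*columns and a vector $a$ with the following property. For arbitrary real weights and $L>\sum_i|w_i|$, the first $l$ components of the optimal solutions of the set covering problem (6) are exactly the optimal solutions of the PNS-problem (1).*

*Proof.* Take $\Psi$ from Proposition 5 with $\varepsilon/4$ in place of $\varepsilon$. By (F1), a vector $u$ extends to a satisfying assignment of $\Phi_0\wedge\Psi$ if and only if it is a solution-structure.

Apply Proposition 7 to this CNF, with a constant $b$ satisfying $\lceil\log(b+1)\rceil\le\varepsilon b/2$. For $N\ge2b$, the number of columns is at most
$$l+\frac{\varepsilon(l+b)}2+\frac{\varepsilon N}2\le l+\varepsilon N,$$
because $l\le N/2$. Every clause has $\mathcal O(\varepsilon^{-1}\log N)$ negated variables. Hence the number of rows and the time needed to list them are $N^{\mathcal O(b/\varepsilon)}$. $\square$

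Using $\varepsilon/\Delta$ in place of $\varepsilon$, we obtain the following statement. It applies, in particular, when every unit has at most $\Delta$ inputs and outputs in total, however many units share a material.

**Corollary 1.** *Let $\Delta\ge2$ and $0<\varepsilon\le1$ be fixed. Every PNS-problem with arbitrary weights, $N\le\Delta l$ and $l$ sufficiently large can be reformulated in polynomial time as a set covering problem with at most $(1+\varepsilon)l$ variables.*

For the classes treated in [8], no bound on $N/l$ is needed.

**Corollary 2.** *Let $0<\varepsilon\le1$ be fixed, and let $l\ge4$. If the process graph has no circuit, or the weights are nonnegative, then an optimal solution of (1) can be obtained from any optimal solution of a set covering problem with*
$$l+\mathcal O\Big(\frac{l\log\log l}{\log l}\Big)$$
*variables and $\mathcal O(Nl^\varepsilon)$ constraints. Both transformations take polynomial time.*

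*Proof.* Apply Proposition 7 to $\Phi_0$, with $s=0$, $h=1$ and $b=\max\{1,\lfloor(\varepsilon/2)\log l\rfloor\}$. Then use (F2) or (F3), respectively. $\square$

Finally, the leading constant 1 in Corollary 1 cannot be decreased, even if the units are not required to have columns of their own. Consider any reformulation in which the matrix does not depend on the weights and an optimal solution-structure is determined from an optimal cover alone. Take $l\ge2$ units which produce the same single product from $l$ different raw materials. Here $N=2l$, and all $2^l-1$ nonempty sets of units are solution-structures. Each is the unique optimum when its units have weight $-1$ and the others have weight $1$. There must therefore be at least $2^l-1$ different covers, and hence at least $l$ columns.
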